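\documentclass[twocolumn]{autart}

\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{dproblem}{Design Problem}

\def\qed{ \rule{.08in}{.08in}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ess}{\mathrm{ess}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\cond}{\mathrm{cond}}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\boldL}{\boldsymbol{L}}
\newcommand{\boldA}{\boldsymbol{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\crhp}{\overline{\mathbb{C}}_+}

\begin{document}

\begin{frontmatter}

\title{The Number of Stable LTI Controllers\\ Needed to Synchronize Diverse Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how many distinct stable linear time-invariant controllers are needed, in the worst case, to synchronize heterogeneous linear agents. The agents have $m$ inputs and $m$ outputs, share simple imaginary-axis poles with nonsingular residues, and are otherwise stable. Suppose first that each agent takes its controller from a fixed library without knowing the network. The network has bounded weighted degrees and may be any rooted digraph with essential phases at most $\theta<\pi/2$, or any connected undirected graph whose link dynamics have phases in $[-\theta,\theta]$. If the residues have condition numbers at most $\kappa$ and the agent gains lie in a bounded range, the smallest library has size of order $\kappa^{a}(\pi/2-\theta)^{-b}$, with explicit exponents. Clustering by phase alignment attains this order. For static digraphs alone, $a$ remains sharp, and so does $b$ when the origin is not a pole. Suppose next that the network is static and known, and that one root may be left uncontrolled. Then the worst-case number is exactly $2^m$ if the origin is a pole and one otherwise, whatever the number and the diversity of the agents.
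\end{abstract}

\end{frontmatter}

\section{Introduction}

Output synchronization of dynamical agents through relative measurements is a basic task in network control \cite{SaberMurray,Bullo}. Heterogeneous linear agents must share an internal model of the common trajectory \cite{Wieland}, but they may differ in every other respect. A designer who faces a large and diverse population wants to serve it with few kinds of controllers.

Wang, Chen and Qiu \cite{WCQ} treated the two extremes with the phase theory of \cite{WCKQ20,CWKQ}. They proved that one controller per agent always suffices. They also proved that a single controller suffices if the residues of the agents can be aligned in a sector whose half-angle is less than $\pi/2$ minus the essential phase of the graph Laplacian. Their paper closes by proposing the intermediate problem of dividing the agents into clusters with one controller each.

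Two later works take up this problem. Mao et al. \cite{Mao} define the diversity of a set of matrices through alignment, and use one controller for each intersection of a cluster with a strongly connected component. Wu, Ding and Qiu \cite{Wu} give exact and heuristic algorithms for minimizing the number of aligned clusters, and they describe the minimal number of controller types as an open problem. Both works rest on a sufficient condition. They do not determine how the number of clusters grows, or whether a design unrelated to phases could use far fewer controllers. Finite families of controllers have also been studied in adaptive control \cite{Martensson,Anderson}, but for a single loop, with no interaction among plants.

We answer these questions in the worst case, for the agents of \cite{WCQ} and stable linear time-invariant (LTI) controllers of arbitrary order. The answer depends on whether the network is known.

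If it is not, each agent must pick its controller from its own model alone. We require synchronization over both kinds of networks analyzed in \cite{WCQ}, with phase at most $\theta$, bounded weighted degrees and any number of nodes. Let $\kappa$ bound the condition numbers of the residues, and let $\gamma=\pi/2-\theta$. Theorem~\ref{thm:law} shows that, up to constants, the size of the smallest library is a product with the factors
\[
\kappa^{\lfloor m^2/4\rfloor/2}\gamma^{-m(m-1)/2}
\quad\text{and}\quad
\kappa^{\lfloor m^2/4\rfloor}\gamma^{-m^2}
\]
for a pole at the origin and for each oscillatory pair, respectively. The upper bound comes from phase alignment and the lower bound holds for all libraries. Theorem~\ref{thm:static} shows that static digraphs alone force the exponent of $\kappa$ and, separately, the oscillatory part of the exponent of $\gamma$.

If the network is static and known, both $\kappa$ and $\theta$ drop out. With one root left uncontrolled, $2^m$ controllers always suffice, and they differ only in the polarities of the $m$ inputs (Theorem~\ref{thm:known}). One suffices if the origin is not a pole. If it is a pole, $2^m$ cannot be lowered (Theorem~\ref{thm:lower}).

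Section~\ref{sec:setup} states the design problems, and Section~\ref{sec:matrices} counts aligned clusters of matrices. Sections~\ref{sec:unknown} and \ref{sec:known} deal with unknown and known networks. An example and conclusions follow in Sections~\ref{sec:example} and \ref{sec:conclusion}. A scalar filter is constructed in the Appendix.

{\em Notation and graph basics:} The transpose and conjugate transpose of $A$ are $A'$ and $A^*$. Its singular values are $\sigma_1(A)\geq\sigma_2(A)\geq\cdots$, its spectral and Frobenius norms are $\|A\|$ and $\|A\|_F$, and $\cond(A)=\|A\|\|A^{-1}\|$. A matrix is positive stable if its eigenvalues have positive real parts. The closed right half plane is $\crhp$, the all-ones vector is $\one$, and $\RH$ denotes the real rational proper stable transfer matrices. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants that depend only on $m$ and on the number of imaginary-axis poles.

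A weight $a_{il}>0$ means that node $i$ listens to node $l$. The Laplacian $L$ has off-diagonal entries $-a_{il}$ and zero row sums. All graphs have a root, i.e., a node from which every node can be reached. Ordering the strongly connected components makes $L$ block triangular. The diagonal block of the roots has kernel spanned by $\one$ and a positive left null vector. The other diagonal blocks are nonsingular. Deleting the row and column of one root leaves a positive stable matrix \cite{Bullo}.

\section{Problem Formulation}\label{sec:setup}

Fix a finite nonempty set $\Omega=-\Omega\subset\mathbb{R}$ with $q$ positive elements. Let $q_0=1$ if $0\in\Omega$ and $q_0=0$ otherwise. An agent is a stabilizable and detectable system with $m\times m$ transfer matrix
\begin{equation}\label{agent}
P(s)=\sum_{\omega\in\Omega}\frac{M_\omega}{s-j\omega}+\Delta(s),
\end{equation}
where the residues $M_\omega=\bar M_{-\omega}$ are nonsingular and $\Delta\in\RH$ is strictly proper. Agents $P_1,\dots,P_n$, with residues $M_{\omega i}$, are coupled by
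\begin{equation}\label{protocol}
u_i=C_i(s)\sum_{l\neq i}a_{il}W_{il}(s)(y_l-y_i).
\end{equation}
The controllers $C_i$ and the link dynamics $W_{il}$ belong to $\RH^{m\times m}$ and have stable realizations. We write (\ref{protocol}) as $u=-\diag\{C_i\}\boldL(s)y$. The network is \emph{static} if all $W_{il}=I$, so that $\boldL=L\otimes I_m$. The agents \emph{synchronize} if $y_i(t)-y_l(t)\to0$ for all $i,l$ and all initial states.

Given a class of agents and a class of networks, a \emph{library} is a finite set of controllers with an assignment $P\mapsto C_P$ that has the following property. Any finitely many agents from the class, repetitions allowed, synchronize over any network from the class when $C_i=C_{P_i}$. No regularity is required of the assignment.

\begin{dproblem}\label{pro:library}
Given a class of agents and a class of networks, find a library of the smallest size.
\end{dproblem}

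\begin{dproblem}\label{pro:known}
Given $n$ agents and a static network, achieve synchronization with the fewest distinct nonzero controllers.
\end{dproblem}

Both problems will be studied through
\[
\delta(s)=\det\big(I+\diag\{P_i(s)C_i(s)\}\boldL(s)\big).
\]

\begin{lemma}\label{lem:count}
The agents synchronize if and only if $\delta$ has no zero in $\crhp\setminus j\Omega$ and has a pole of order exactly $(n-1)m$ at each point of $j\Omega$.
\end{lemma}

\begin{pf}
Let $\mathcal{X}$ consist of the states in which the controllers and links are at rest and the agents perform free persistent motions with equal outputs. Since the residues are nonsingular, $\mathcal{X}$ is an invariant subspace carrying each eigenvalue $j\omega$, $\omega\in\Omega$, exactly $m$ times. The closed-loop characteristic polynomial is $\delta$ times the open-loop one. The stated condition therefore says that $\mathcal{X}$ is the whole spectral subspace belonging to $\crhp$. This implies synchronization.

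Conversely, assume synchronization and take a motion in that spectral subspace. Its signals are exponential polynomials with exponents in $\crhp$, so those that tend to zero vanish identically. This applies first to the differences $y_i-y_l$, and then to the states of the links and controllers. Hence the motion lies in $\mathcal{X}$. \hfill\qed
\end{pf}

\begin{lemma}\label{lem:necessary}
Let $\omega\in\Omega$.

(i) If two agents with a common controller $C$ synchronize over a static two-node network, then $(a_{12}M_{\omega1}+a_{21}M_{\omega2})C(j\omega)$ is nonsingular.

(ii) If agents synchronize over $t\boldL$ for all small $t>0$, then all eigenvalues of $\Gamma=\diag\{M_{\omega i}C_i(j\omega)\}\boldL(j\omega)$ lie in $\crhp$.
\end{lemma}

\begin{pf}
In (i), $\delta=\det(I+(a_{12}P_1+a_{21}P_2)C)$ must have a pole of order $m$ at $j\omega$. In (ii), let $\delta_t$ be the determinant for $t\boldL$. As $t\to0$, the zero-free functions $\delta_t(j\omega+tz)$ converge to $\det(I+\Gamma/z)$ locally uniformly in $\re z>0$. By Hurwitz's theorem the limit has no zero there. \hfill\qed
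\end{pf}

\section{Phases and Aligned Clusters of Matrices}\label{sec:matrices}

\subsection{Phases and essential phases}

For $0\leq\alpha<\pi/2$, let $\Sigma_\alpha=\{\rho e^{j\psi}:\rho\geq0,\,|\psi|\leq\alpha\}$ and
\[
\mathcal{S}_\alpha=\{A: x^*Ax\in\Sigma_\alpha\setminus\{0\}\text{ for all complex }x\neq0\}.
\]
These are the sectorial matrices with phases in $[-\alpha,\alpha]$ \cite{WCKQ20}. The set $\mathcal{S}_\alpha$ is invariant under congruence and inversion. Following \cite{Mao}, a set of nonsingular matrices is \emph{$\alpha$-alignable} if there is one $K$ with $MK\in\mathcal{S}_\alpha$ for all its members $M$.

Let $H$ be the diagonal block of a Laplacian that belongs to a strongly connected component. Its essential phase $\phi_{\ess}(H)$ is the infimum of the $\alpha$ for which some positive diagonal $V$ satisfies $x^*VHx\in\Sigma_\alpha$ for all $x$. By congruence, this agrees with the definition in \cite{WCQ}.

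\subsection{Covering and packing}

Let $\mathbb{F}$ be $\mathbb{R}$ or $\mathbb{C}$, and let $\chi\in\{1,2\}$ be its real dimension. Define
\begin{align*}
a_{\mathbb{R}}&=\tfrac12\lfloor m^2/4\rfloor,& b_{\mathbb{R}}&=m(m-1)/2,\\
a_{\mathbb{C}}&=\lfloor m^2/4\rfloor,& b_{\mathbb{C}}&=m^2.
\end{align*}
We use the following dispersion bound of Rote and Tichy \cite{RoteTichy}. For each dimension $p$ there is a constant $c_p$ such that, for every $v\in(0,1]$, some set of at most $c_p/v$ points meets every axis-parallel box in $[0,1]^p$ of volume at least $v$.

\begin{lemma}\label{lem:cover}
Let $\kappa\geq1$ and $0<\gamma\leq\pi/2$. There is a set $\mathcal{K}\subset\mathbb{F}^{m\times m}$ with $|\mathcal{K}|\lesssim\kappa^{a_{\mathbb{F}}}\gamma^{-b_{\mathbb{F}}}$ such that every $M\in\mathbb{F}^{m\times m}$ with $\cond(M)\leq\kappa$ has a $K\in\mathcal{K}$ satisfying
\[
MK\in\mathcal{S}_{\gamma/4},\qquad MK+(MK)^*\gtrsim\kappa^{-1}\|M\|I.
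\]
\end{lemma}

\begin{pf}
Scale so that $\|M\|=1$. Gaussian elimination with complete pivoting gives $M=\Pi_1FDG\Pi_2$. Here $\Pi_1,\Pi_2$ are permutations, $F$ and $G$ are unit lower and upper triangular with entries of modulus at most one, and $D=\diag\{d_k\}$ satisfies $|d_{k+1}|\leq2|d_k|$. The norms of $F^{\pm1}$ and $G^{\pm1}$ are $\lesssim1$, so $\kappa^{-1}\lesssim|d_k|\lesssim1$.

We seek $K=\Pi_2'T\Pi_1'$ with $T$ upper triangular. Then
\[
MK=(\Pi_1F)\,DR\,(\Pi_1F)^*,\qquad R=GT(F^*)^{-1},
\]
and $R$ is upper triangular with $R_{kk}=T_{kk}$. Let $\tau=\gamma/(8m)$. It suffices to arrange
\begin{equation}\label{target}
\Big|\frac{d_kT_{kk}}{|d_k|}-1\Big|\leq\tau,\quad
|R_{kl}|\leq\tau\Big|\frac{d_l}{d_k}\Big|^{1/2}\ (k<l).
\end{equation}
Indeed, (\ref{target}) gives $DR=|D|^{1/2}(I+E)|D|^{1/2}$ with $\|E\|\leq\gamma/8$, and both conclusions follow by congruence.

The first condition is met by taking $T_{kk}$ from $\{\pm1\}$ if $\mathbb{F}=\mathbb{R}$, and from the roots of unity of order $\lceil\pi/\tau\rceil$ if $\mathbb{F}=\mathbb{C}$. We choose the superdiagonals of $T$ in the order $p=1,\dots,m-1$. The entry $R_{k,k+p}$ equals $T_{k,k+p}$ plus a linear combination, with bounded coefficients, of entries already chosen. Hence (\ref{target}) holds on the $p$th superdiagonal as soon as $(T_{k,k+p})_k$ lies in a certain axis-parallel box in $\mathbb{R}^{\chi(m-p)}$, with sides $\tau|d_{k+p}/d_k|^{1/2}\lesssim1$. By induction on $p$, this box lies in a fixed cube that depends only on $m$.

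After cancellation, $\prod_k|d_{k+p}/d_k|$ is a product of $\min(p,m-p)$ ratios of pivots. The volume of the box is therefore
\[
\gtrsim v_p=\gamma^{\chi(m-p)}\kappa^{-\chi\min(p,m-p)/2}.
\]
By the dispersion bound, the $p$th superdiagonal can be taken from a set of $\lesssim1/v_p$ points that does not depend on $M$. Multiply the numbers of choices, including those of $\Pi_1$ and $\Pi_2$. Since $\sum_p\min(p,m-p)=\lfloor m^2/4\rfloor$ and $\sum_p(m-p)=m(m-1)/2$, the bound on $|\mathcal{K}|$ follows. \hfill\qed
\end{pf}

The next lemma shows that this covering has the right size.

\begin{lemma}\label{lem:pack}
Let $\kappa\geq16$. Among the $M\in\mathbb{F}^{m\times m}$ with $1\leq\|M\|\leq4$ and $\cond(M)\leq\kappa$, there are

(i) $\gtrsim\kappa^{a_{\mathbb{F}}}$ matrices, any two of which have a singular convex combination;

(ii) for $0<\gamma\leq\pi/8$, $\gtrsim\kappa^{a_{\mathbb{F}}}\gamma^{-b_{\mathbb{F}}}$ matrices, no two of which are $\gamma$-alignable.
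\end{lemma}

\begin{pf}
Let $r=\lceil m/2\rceil$ and $\eta=16/\kappa$. Consider
\[
M=\begin{bmatrix}I_r&0\\X&I\end{bmatrix}
\begin{bmatrix}U_1&0\\0&\eta U_2\end{bmatrix}
\begin{bmatrix}I_r&-X^*\\0&I\end{bmatrix},
\]
where $\|X\|\leq1$ and $U=\diag\{U_1,U_2\}$ is unitary over $\mathbb{F}$ with $\|U-I\|\leq1/4$. Then $1\leq\|M\|\leq4$ and $\|M^{-1}\|\leq4/\eta$. The parameter $X$ has $2a_{\mathbb{F}}$ real dimensions, and the pair $(U,X)$ has $b_{\mathbb{F}}$. Let $\tilde M$ have parameters $(\tilde U,\tilde X)$, and put $Y=X-\tilde X$.

(i) Take $U=\tilde U=I$. The leading block of $tM+(1-t)\tilde M$ is $I_r$, and its Schur complement is
\[
\eta I-t(1-t)YY^*.
\]
This is singular for some $t\in(0,1)$ whenever $\|Y\|\geq2\sqrt\eta$. There are $\gtrsim\eta^{-a_{\mathbb{F}}}$ values of $X$ with this separation.

(ii) Suppose that $A=MK$ and $\tilde A=\tilde MK$ lie in $\mathcal{S}_\gamma$. The matrix $\tilde M^{-1}M$ is similar to $\tilde A^{-1}A$, so each of its eigenvalues has the form $\mu=x^*Ax/x^*\tilde Ax$. Thus $|\angle\mu|\leq2\gamma$ and $\re(\mu+\mu^{-1})\geq2\cos2\gamma$. Summing over the eigenvalues gives
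\begin{equation}\label{traceineq}
\re\tr(\tilde M^{-1}M+M^{-1}\tilde M)\geq2m-4m\gamma^2.
\end{equation}
On the other hand, block multiplication gives
\[
\tr(\tilde M^{-1}M)=\tr(\tilde U^*U)-\eta^{-1}\tr(\tilde U_2^*YU_1Y^*).
\]
Since $\|\tilde U_2^*YU_1-Y\|_F\leq\|Y\|_F/2$, the last trace has real part at least $\|Y\|_F^2/2$. Adding the same identity with the two matrices exchanged, we obtain from (\ref{traceineq}) that
\[
\|U-\tilde U\|_F^2+\eta^{-1}\|X-\tilde X\|_F^2\leq4m\gamma^2 .
\]
It remains to choose the $U$ at mutual distances at least $3\sqrt m\,\gamma$, and the $X$ at mutual distances at least $3\sqrt{m\eta}\,\gamma$. This yields $\gtrsim\gamma^{-b_{\mathbb{F}}}\eta^{-a_{\mathbb{F}}}$ pairs. \hfill\qed
\end{pf}

In particular, for angles $0<\alpha\leq\pi/8$ and square matrices of condition number at most $\kappa$, where $\kappa\geq16$, the minimum number of $\alpha$-alignable clusters studied in \cite{Wu} has worst-case order $\kappa^{a_{\mathbb{F}}}\alpha^{-b_{\mathbb{F}}}$.

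\section{Controller Design for Unknown Networks}\label{sec:unknown}

\subsection{Networks of bounded phase}

Fix any $\beta\geq4$. Let $\mathcal{P}_\kappa$ be the class of agents (\ref{agent}) with
\[
\cond(M_\omega)\leq\kappa,\quad \beta^{-1}\leq\|M_\omega\|\leq\beta,\quad\|\Delta\|_\infty\leq\beta .
\]
For $0\leq\theta<\pi/2$, let $\mathcal{N}_\theta$ be the class of networks, of any size, that satisfy $\sum_la_{il}\|W_{il}\|_\infty\leq1$ for all $i$ and are of one of two kinds:
\begin{itemize}
\item[(S)] static, with $\phi_{\ess}(H)\leq\theta$ for the diagonal block $H$ of every strongly connected component;
\item[(U)] undirected, with $a_{il}=a_{li}$, $W_{il}=W_{li}$, and $W_{il}(j\omega)\in\mathcal{S}_\theta$ for all $\omega\in\mathbb{R}\cup\{\infty\}$.
\end{itemize}
These are the two scenarios analyzed in \cite{WCQ}. Let $N(\kappa,\theta)$ be the smallest size of a library for $\mathcal{P}_\kappa$ and $\mathcal{N}_\theta$, and put
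\[
a=q_0a_{\mathbb{R}}+qa_{\mathbb{C}},\qquad b=q_0b_{\mathbb{R}}+qb_{\mathbb{C}}.
\]

We will twice use the function
\[
f_\nu(z)=\sum_{l=1}^{\nu}\frac{1}{1+2^lz}.
\]
It satisfies $f_\nu(0)=\nu$ and, for $z\in\crhp$,
\begin{equation}\label{stair}
\begin{gathered}
\re f_\nu(z)\geq0,\quad|\im f_\nu(z)|\leq4,\quad|zf_\nu(z)|\leq1,\\
\re f_\nu(z)\geq\nu/2\ \text{ if }|z|\leq2^{-\nu}.
\end{gathered}
\end{equation}
Indeed, for $w\in\crhp$ we have $|1+w|\geq\max(1,|w|)$. Hence the imaginary part of $1/(1+w)$ has modulus at most $\min(|w|,1/|w|)$. Its real part is nonnegative, and is at least $1/2$ when $|w|\leq1$. Summing over $w=2^lz$ gives (\ref{stair}).

\begin{theorem}\label{thm:law}
For $\kappa\geq16$ and $0\leq\theta<\pi/2$,
\[
N(\kappa,\theta)\asymp\kappa^{a}\,(\pi/2-\theta)^{-b}.
\]
The constants depend only on $m$ and $|\Omega|$.
\end{theorem}

\begin{pf}
Write $\gamma=\pi/2-\theta$.

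\emph{Construction.} Apply Lemma~\ref{lem:cover} with $\mathbb{F}=\mathbb{R}$ for $\omega=0$ and with $\mathbb{F}=\mathbb{C}$ for each positive $\omega\in\Omega$. For each of the $\lesssim\kappa^a\gamma^{-b}$ resulting tuples $(K_\omega)_{\omega\geq0}$, choose $\tilde C\in\RH$ with $\tilde C(j\omega)=K_\omega$, for instance by the Lagrange interpolation of \cite{WCQ}. Assign to each agent a tuple that the lemma provides for its residues, and set $C_P=\epsilon\tilde C$.

Near $j\omega$ in $\crhp$, the function $A(s)=(s-j\omega)P(s)\tilde C(s)$ equals $M_\omega\tilde C(j\omega)+O(|s-j\omega|)$, uniformly over $\mathcal{P}_\kappa$. By the two conclusions of Lemma~\ref{lem:cover}, there are half discs about the points of $j\Omega$, independent of $P$, on which $A(s)\in\mathcal{S}_{\gamma/3}$. On the rest of $\crhp$, $P\tilde C$ is uniformly bounded. Fix $\epsilon>0$ so that $\|PC_P\|<1/2$ there.

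\emph{Verification.} We check Lemma~\ref{lem:count} for any network in $\mathcal{N}_\theta$. In the norm $\max_i\|y_i\|$, the matrix $\boldL(s)$ has gain at most two. Hence $\delta\neq0$ outside the half discs.

Now let $s$ lie in the half disc about $j\omega$. The function $\delta$ factors over the strongly connected components. Consider one of them, with diagonal block $H(s)$ of $\boldL(s)$. There is a $V=\diag\{v_iI_m\}$, with all $v_i>0$, such that
\[
y^*VH(s)y\in\Sigma_{\theta+\gamma/3}\quad\text{for all }y.
\]
In case (S) this is the definition of the essential phase. In case (U) take $V=I$. The form is then $\sum_{i<l}a_{il}(y_i-y_l)^*W_{il}(s)(y_i-y_l)$, and the Poisson formula carries the sector bound from the imaginary axis to $\crhp$.

Let $\boldA=\diag\{A_i\}$ and $F(s)=(s-j\omega)I+\epsilon\boldA(s)H(s)$. If $F(s)y=0$ and $z=H(s)y$, then
\[
(s-j\omega)z^*Vy=-\epsilon\sum_iv_iz_i^*A_i(s)z_i .
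\]
The left side is zero or has angle at most $\pi-2\gamma/3$ in modulus. If $z\neq0$, the right side is nonzero and has angle at least $\pi-\gamma/3$ in modulus. So $z=0$, and $y=0$ unless $s=j\omega$. Thus $\delta$ has no zero in $\crhp\setminus j\Omega$.

For a component without roots, $F(j\omega)$ is nonsingular, so its factor of $\delta$ has a pole of full order. For the root component we must show that $\det F$ vanishes to order exactly $m$ at $j\omega$. In both cases (S) and (U), $H(s)(\one\otimes I_m)=0$ for all $s$, the kernel of $H(j\omega)$ is exactly $\one\otimes\mathbb{C}^m$, and $(w'\otimes I_m)H(j\omega)=0$ for some positive vector $w$. Let the columns of $Q$ be a basis of a complement of that kernel. Up to a nonzero factor, $(s-j\omega)^{-m}\det F(s)$ tends to
\[
\det\begin{bmatrix}\one\otimes I_m&\ \boldA(j\omega)H(j\omega)Q\end{bmatrix}.
\]
If this vanished, some $\one\otimes x\neq0$ would lie in the range of $\boldA(j\omega)H(j\omega)$, and so $\sum_iw_iA_i(j\omega)^{-1}x=0$. This is impossible, because each $A_i(j\omega)^{-1}$ lies in $\mathcal{S}_{\gamma/3}$. The upper bound is proved.

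\emph{Lower bound for $\gamma>\pi/8$.} Take any library. A static two-node network with weights $t$ and $1-t$, $0<t<1$, has essential phase zero. By Lemma~\ref{lem:necessary}(i), every $C_P(j\omega)$ is nonsingular, and two agents cannot share a controller if their residues at some pole have a singular convex combination. Take $\Delta=0$ and choose the residues at the nonnegative frequencies independently from the sets of Lemma~\ref{lem:pack}(i). This shows that, for every $\theta$,
\begin{equation}\label{kappabound}
\text{the library has }\gtrsim\kappa^a\text{ controllers}.
\end{equation}
This is the claim when $\gamma>\pi/8$.

\emph{Lower bound for $\gamma\leq\pi/8$.} We show that every library aligns the residues, i.e.,
\begin{equation}\label{forced}
A=M_\omega C_P(j\omega)\in\mathcal{S}_\gamma\quad\text{for all }P\in\mathcal{P}_\kappa,\ \omega\in\Omega.
\end{equation}
This step is a converse small phase argument; compare \cite{CWKQ,Ringh}. For a unit vector $x$, a number $\xi>0$ and $\psi=\pm\theta$, define $W\in\RH$ by
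\[
W(s)=\xi I+\frac{e^{j\psi}}{\nu}f_\nu(s-j\omega)xx^*+\frac{e^{-j\psi}}{\nu}f_\nu(s+j\omega)\bar xx'.
\]
By (\ref{stair}), for a unit vector $y$ the number $y^*W(s)y$ is within $8/\nu$ of $\xi+\Sigma_\theta$. So $W$ takes values in $\mathcal{S}_\theta$ once $8/\nu<\xi\sin\theta$. Join two copies of $P$ by this link with a small weight. Lemma~\ref{lem:necessary}(ii) gives $\re\tr(AW(j\omega))\geq0$.

Let $\nu\to\infty$ and then $\xi\to0$. If $\omega\neq0$, then $W(j\omega)\to e^{j\psi}xx^*$. If $\omega=0$, the limit is this matrix plus its conjugate, and $A$ is real. In both cases $\re(e^{\pm j\theta}x^*Ax)\geq0$, so $x^*Ax\in\Sigma_\gamma$. If $x^*Ax=0$, both positive semidefinite matrices $e^{\pm j\theta}A+e^{\mp j\theta}A^*$ annihilate $x$. Then $Ax=0$, although $A$ is nonsingular. This proves (\ref{forced}).

Agents that share a controller thus have $\gamma$-alignable residues at every pole. Choosing the residues independently from the sets of Lemma~\ref{lem:pack}(ii) gives $\gtrsim\kappa^a\gamma^{-b}$ agents with pairwise different controllers. \hfill\qed
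\end{pf}

The theorem solves Design Problem~\ref{pro:library} for these classes up to a constant factor. It shows that the trade-off between agent diversity and network phase found in \cite{WCQ} binds every library, and that phase alignment with low gain meets it at the optimal order. The bound $\beta$ affects only the common gain $\epsilon$. Differences in the sizes of the agents therefore cost no additional controllers in order of magnitude, while for $m\geq2$ ill-conditioning does.

\subsection{Static directed networks}

The proof of (\ref{forced}) used matrix-valued links, so one may ask whether the cost is due to them. Let $N_{\mathrm{s}}(\kappa,\theta)$ be the smallest size of a library for $\mathcal{P}_\kappa$ and the networks of kind (S) alone. This is the setting of the synthesis results in \cite{WCQ}.

\begin{theorem}\label{thm:static}
For $\kappa\geq16$, $0\leq\theta<\pi/2$ and $\gamma=\pi/2-\theta$,
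\[
\max\{\kappa^a,\ \gamma^{-qm^2}\}\lesssim N_{\mathrm{s}}(\kappa,\theta)\lesssim\kappa^a\gamma^{-b}.
\]
\end{theorem}

\begin{pf}
The upper bound follows from Theorem~\ref{thm:law}, and (\ref{kappabound}) used only static networks. It remains to prove the bound $\gamma^{-qm^2}$, for $q\geq1$ and small $\gamma$. Let $k=\lfloor\pi/\gamma\rfloor\geq4m$.

\emph{A constraint on each cluster.} Let $P_1,\dots,P_p$ share a controller $C$. Fix $\omega\in\Omega$, and put $B_i=(M_{\omega i}C(j\omega))^{-1}$. We claim that every convex combination $B=\sum_iw_iB_i$, with all $w_i>0$, has its eigenvalues in $\Sigma_{\pi/k}$.

Let $R$ be the Laplacian of the directed $k$-cycle with unit weights. It is normal and its spectrum lies in $\Sigma_{\pi/2-\pi/k}\subset\Sigma_\theta$. It has eigenvalues $\zeta$ with the two angles $\pm(\pi/2-\pi/k)$. For $\rho>0$, consider
\[
L=\rho(I_p-\one w')\otimes I_k+I_p\otimes R,
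\]
with a copy of $P_i$ at each node $(i,l)$. This graph is strongly connected. Since $\diag\{w_i\}-ww'\geq0$, the scaling $\diag\{w_i\}\otimes I_k$ shows that $\phi_{\ess}(L)\leq\theta$. Apply Lemma~\ref{lem:necessary}(ii) and restrict to an eigenvector of $R$. For $\re z>0$ we get
\[
\det\big(z\,\diag\{B_i\}+\zeta I+\rho(I_p-\one w')\otimes I_m\big)\neq0 .
\]
The matrix $I_p-\one w'$ is a projection with kernel spanned by $\one$. Hence this determinant, divided by $\rho^{(p-1)m}$, tends to $\det(zB+\zeta I)$ as $\rho\to\infty$. By Hurwitz's theorem, $\re(\zeta/\lambda)\geq0$ for each nonzero eigenvalue $\lambda$ of $B$ and both choices of $\zeta$. The claim follows.

\emph{The volume of a cluster.} Consider the agents with $\Delta=0$, with $M_0=I$ if $0\in\Omega$, and with
\[
M_\omega=(I+Z_\omega)^{-1},\qquad\|Z_\omega\|\leq1/2,\quad\omega>0 .
\]
Fix a controller and a positive $\omega\in\Omega$. Let $\mathcal{Z}\subset\mathbb{C}^{m\times m}\cong\mathbb{R}^{2m^2}$ be the closed convex hull of the $Z_\omega$ of the agents that use this controller. By the claim, the angle of $\det(I+Z)$ stays in an arc of length $2m\pi/k$ on $\mathcal{Z}$. We show that $\mathrm{vol}\,\mathcal{Z}\lesssim\gamma^{m^2}$.

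Assume that the volume is positive. By John's theorem \cite{Ball}, $\mathcal{Z}$ contains an ellipsoid of volume $\gtrsim\mathrm{vol}\,\mathcal{Z}$. Write it as $Z_c+(I+Z_c)\mathcal{E}$, where $\mathcal{E}$ is centered at zero. Then $\mathrm{vol}\,\mathcal{E}\gtrsim\mathrm{vol}\,\mathcal{Z}$, and $\|Y\|\leq1$ on $\mathcal{E}$. For $Y\in\mathcal{E}$ and $t\in[-1,1]$, the number $\det(I+tY)$ has modulus at most $2^m$ and angle $\lesssim\gamma$ in modulus. So the real polynomial $t\mapsto\im\det(I+tY)$, of degree at most $m$, has coefficients $\lesssim\gamma$ in modulus. The coefficients of $t$ and $t^2$ in the determinant are $\tr Y$ and $((\tr Y)^2-\tr Y^2)/2$. Therefore
\[
|\im\tr Y^2|\lesssim\gamma\quad\text{for all }Y\in\mathcal{E}.
\]
The quadratic form $\im\tr Y^2$ on $\mathbb{R}^{2m^2}$ has a nonsingular symmetric matrix $J$. If $\mathcal{E}$ is the image of the unit ball under $T$, then $\|T'JT\|\lesssim\gamma$. Taking determinants gives $|\det T|\lesssim\gamma^{m^2}$, as required.

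The parameters $(Z_\omega)_{\omega>0}$ served by one controller thus lie in a product set of volume $\lesssim\gamma^{qm^2}$. These sets cover a set of fixed positive volume, so there are $\gtrsim\gamma^{-qm^2}$ of them. \hfill\qed
\end{pf}

For each fixed $\theta$, the order of $N_{\mathrm{s}}$ in $\kappa$ is exactly $\kappa^a$. If $0\notin\Omega$ or $m=1$, then $b=qm^2$, and for each fixed $\kappa$ the order in $\gamma$ is exact as well. Whether static networks also force the factor $\gamma^{-m(m-1)/2}$ of the pole at the origin is not settled here.

\section{Controller Design for a Known Network}\label{sec:known}

\subsection{One controller with adjustable polarities}

We turn to Design Problem~\ref{pro:known}. No bound is now imposed on the agents or on the essential phase. The design combines a block version of the diagonal scaling of Fisher and Fuller \cite{FisherFuller} with the filter of the Appendix. A \emph{sign matrix} is a diagonal matrix with diagonal entries $\pm1$.

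\begin{theorem}\label{thm:known}
Consider any agents of the form (\ref{agent}) over any static network, and let node $1$ be a root. There exist a scalar $c\in\RH$, a real matrix $K$ and sign matrices $S_i$ such that
\[
C_1=0,\qquad C_i(s)=c(s)S_iK\quad(i\geq2)
\]
achieve synchronization. Hence $2^m$ distinct nonzero controllers suffice. If $0\notin\Omega$, one can take $S_i=K=I$, and one nonzero controller suffices.
\end{theorem}

\begin{pf}
Let $\hat L$ be $L$ without its first row and column. Multiplying $\hat L$ on the left by a positive diagonal matrix only reweights the graph, so every such product is positive stable. With $C_1=0$ we have $\delta=\det(I+cG)$, where
\[
G(s)=\diag\{P_i(s)S_iK\}_{i\geq2}\,(\hat L\otimes I_m).
\]
For nonsingular $K$, all residues of $G$ on $j\Omega$ are nonsingular. By Lemma~\ref{lem:count} and Lemma~\ref{lem:filter} in the Appendix, we are done if $0\notin\Omega$. Otherwise it suffices to make the residue at the origin positive stable.

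Choose a real $V$ such that all leading principal minors of all $VM_{0i}$ are nonzero. This is possible because each minor is a nonzero polynomial in $V$. Choose $S_i$ so that those of $R_i=VM_{0i}S_i$ are positive. Set $K=DV$ with $D$ positive diagonal. Conjugate the residue by $I\otimes V$ and order the coordinates by channel. It becomes $H(D\otimes I_{n-1})$, where $H$ has the blocks
\[
H_{kl}=\diag\{(R_i)_{kl}\}_{i\geq2}\,\hat L,\qquad k,l=1,\dots,m.
\]
We show by induction on $m$ that some $D$ makes this product positive stable. The block $H_{11}$ is positive stable, which settles $m=1$. Its Schur complement $\tilde H$ has the same form as $H$, with each $R_i$ replaced by the Schur complement of its first entry. These matrices again have positive leading principal minors. So $\tilde H(\tilde D\otimes I)$ is positive stable for some positive diagonal $\tilde D$.

Take $D=\diag\{1,t\tilde D\}$ and let $t\downarrow0$. Then $n-1$ eigenvalues of $H(D\otimes I)$ tend to those of $H_{11}$. Moreover,
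\begin{multline*}
t^{-(m-1)(n-1)}\det\big(H(D\otimes I)-t\lambda I\big)\\
\to\det H_{11}\,\det\big(\tilde H(\tilde D\otimes I)-\lambda I\big)
\end{multline*}
locally uniformly in $\lambda$. So the other eigenvalues, divided by $t$, tend to those of $\tilde H(\tilde D\otimes I)$. For small $t$, all eigenvalues have positive real parts. \hfill\qed
\end{pf}

The signs $S_i$ do not depend on the network, although $c$ and $K$ do. If the root must also be controlled, it can run any stable controller multiplied by a sufficiently small gain. Indeed, the stable closed-loop eigenvalues remain stable, and the subspace $\mathcal{X}$ of Lemma~\ref{lem:count} accounts for all the others. This costs at most one more controller.

\subsection{Optimality}

The next theorem shows that controller dynamics, of whatever order, cannot replace the sign matrices.

\begin{theorem}\label{thm:lower}
Let $0\in\Omega$. There is a finite population of agents of the form (\ref{agent}) on a static directed star that cannot be synchronized with fewer than $2^m$ distinct nonzero controllers in $\RH$.
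\end{theorem}

\begin{pf}
Write $A^{[k]}$ for the $k$th compound of $A$, so that $\|A^{[k]}\|=\sigma_1(A)\cdots\sigma_k(A)$. For a nonzero real square matrix $Z$ of size $\binom mk$, the corner entry $(H^{[k]}ZG^{[k]})_{11}$ is a nonzero polynomial in the real $m\times m$ matrices $G,H$, as permutation matrices show. Thus any finitely many such entries are nonzero at some nonsingular pair $(G,H)$. By compactness, there are a finite set $\mathcal{F}$ of nonsingular pairs and an $\eta>0$ with the following property. Given at most $2^m$ matrices $Z$ for each $k=1,\dots,m$, some $(G,H)\in\mathcal{F}$ satisfies, for all of them,
\begin{equation}\label{corner}
|(H^{[k]}ZG^{[k]})_{11}|\geq\eta\|Z\| .
\end{equation}

Let $T>1$ be large, $d_l=T^{1-2l}$, $D=\diag\{d_l\}$ and $p(s)=\sum_{\omega\in\Omega}(s-j\omega)^{-1}$. The center of the star is any agent. The leaves listen to it with unit weights and are the agents
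\[
p(s)\,GSDH,\qquad(G,H)\in\mathcal{F},\quad S\text{ a sign matrix}.
\]
Suppose that they synchronize. The function $\delta$ is a product with one factor for each leaf. By Lemma~\ref{lem:count}, the controller $C$ of a leaf has $C(0)$ nonsingular, and $F=pC$ satisfies
\begin{equation}\label{positive}
\det(I+SD\,HF(t)G)>0\quad\text{for all }t>0,
\end{equation}
since this determinant has no positive zero and tends to one at infinity.

Assume that the leaves use fewer than $2^m$ controllers. For each of them, every singular value of $F(t)$ passes continuously from $\infty$ to $0$ as $t$ runs over $(0,\infty)$. So for each $k$ there is a value $F_k$ of $F$ on this half line with $\sigma_k(F_k)=T^{2k}$. Choose $(G,H)\in\mathcal{F}$ satisfying (\ref{corner}) for the matrices $Z=F_k^{[k]}$ of all these controllers.

Fix a controller and $k$, and put $g_l=d_l\sigma_l(F_k)$. Then $g_l\geq T$ for $l\leq k$, and $g_l\leq1/T$ for $l>k$. Expand in principal minors:
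\[
\det(I+SDHF_kG)=\sum_{J}\Big(\prod_{l\in J}S_{ll}d_l\Big)\det(HF_kG)_{JJ}.
\]
The term $J=\{1,\dots,k\}$ has modulus at least $\eta g_1\cdots g_k$. A term with $|J|=r$ has modulus at most $c_0g_1\cdots g_r$, where $c_0$ depends only on $\mathcal{F}$. This bound gains a factor $T^{-2}$ unless $J=\{1,\dots,r\}$. Every other term is therefore at most $c_0T^{-1}g_1\cdots g_k$ in modulus.

Take $T>2^mc_0/\eta$, a choice that does not depend on the controllers. Then the term $J=\{1,\dots,k\}$ decides the sign, and (\ref{positive}) determines $S_{11}\cdots S_{kk}$. As this holds for every $k$, it determines $S$. Each controller thus serves at most one of the $2^m$ leaves that belong to $(G,H)$, a contradiction. \hfill\qed
\end{pf}

\section{An Example}\label{sec:example}

Consider the integrators $P_i(s)=M_i/s$ with
\[
M_i=\begin{bmatrix}1&-2i\\2i&1-4i^2\end{bmatrix},\qquad i=1,\dots,n.
\]
For $i\neq l$,
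\[
\det(tM_i+(1-t)M_l)=1-4t(1-t)(i-l)^2
\]
vanishes for some $t\in(0,1)$. No two residues are alignable, so clustering by phases returns $n$ clusters. By Lemma~\ref{lem:necessary}(i), every library for the networks of kind (S) also needs $n$ controllers for these agents.

However, all leading principal minors of the $M_i$ equal one. The proof of Theorem~\ref{thm:known} applies with $V=S_i=I$, so one nonzero controller suffices on any given static network. On a directed tree with unit weights, the constant $K=\diag\{1,1/(4n^2)\}$ will do, because every $M_iK$ has positive trace and determinant.

\section{Conclusions}\label{sec:conclusion}

We have studied the worst case of the agent clustering problem for stable LTI controllers. Over the networks $\mathcal{N}_\theta$, a library for $\mathcal{P}_\kappa$ needs a number of controllers of order $\kappa^a(\pi/2-\theta)^{-b}$, and phase alignment attains this order. Over a known static network in which one root may be left uncontrolled, the number is $2^m$ with a pole at the origin and one without.

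Two questions remain. The first is whether static digraphs alone force the full product $\kappa^a(\pi/2-\theta)^{-b}$. The second concerns performance, since only asymptotic synchronization was required here. The design for a known network may use widely separated gains and a filter of high order. It would be useful to know how many controllers are needed for a prescribed convergence rate.

\begin{thebibliography}{99}

\bibitem{SaberMurray}
R.~Olfati-Saber, J.~A.~Fax, and R.~M.~Murray, ``Consensus and cooperation in networked multi-agent systems,'' {\em Proc. IEEE}, vol.~95, no.~1, pp.~215-233, 2007.

\bibitem{Bullo}
F.~Bullo, {\em Lectures on Network Systems}, Kindle Direct Publishing, 2019.

\bibitem{Wieland}
P.~Wieland, R.~Sepulchre, and F.~Allg{\"o}wer, ``An internal model principle is necessary and sufficient for linear output synchronization,'' {\em Automatica}, vol.~47, no.~5, pp.~1068-1074, 2011.

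\bibitem{WCQ}
D.~Wang, W.~Chen, and L.~Qiu, ``Synchronization of diverse agents via phase analysis,'' {\em Automatica}, vol.~159, 111325, 2024. arXiv:2211.04261.

\bibitem{WCKQ20}
D.~Wang, W.~Chen, S.~Z.~Khong, and L.~Qiu, ``On the phases of a complex matrix,'' {\em Linear Algebra Appl.}, vol.~593, pp.~152-179, 2020.

\bibitem{CWKQ}
W.~Chen, D.~Wang, S.~Z.~Khong, and L.~Qiu, ``A phase theory of multi-input multi-output linear time-invariant systems,'' {\em SIAM J. Control Optim.}, vol.~62, no.~2, pp.~1235-1260, 2024.

\bibitem{Mao}
X.~Mao, D.~Wang, W.~Chen, and L.~Qiu, ``Diversity and interaction quality of a heterogeneous multi-agent system applied to a synchronization problem,'' arXiv:2507.19631, 2025.

\bibitem{Wu}
H.~Wu, K.~Ding, and L.~Qiu, ``Minimum clustering of matrices based on phase alignment,'' arXiv:2507.13678, 2025.

\bibitem{Martensson}
B.~M{\aa}rtensson, ``The unmixing problem,'' {\em IMA J. Math. Control Inform.}, vol.~8, pp.~367-377, 1991.

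\bibitem{Anderson}
B.~D.~O.~Anderson, T.~S.~Brinsmead, F.~De~Bruyne, J.~Hespanha, D.~Liberzon, and A.~S.~Morse, ``Multiple model adaptive control. Part 1: Finite controller coverings,'' {\em Int. J. Robust Nonlinear Control}, vol.~10, pp.~909-929, 2000.

\bibitem{RoteTichy}
G.~Rote and R.~F.~Tichy, ``Quasi-Monte-Carlo methods and the dispersion of point sequences,'' {\em Math. Comput. Modelling}, vol.~23, pp.~9-23, 1996.

\bibitem{Ringh}
A.~Ringh, X.~Mao, W.~Chen, L.~Qiu, and S.~Z.~Khong, ``Gain and phase type multipliers for feedback robustness,'' arXiv:2203.11837.

\bibitem{Ball}
K.~Ball, ``An elementary introduction to modern convex geometry,'' in {\em Flavors of Geometry}, Cambridge University Press, pp.~1-58, 1997.

\bibitem{FisherFuller}
M.~E.~Fisher and A.~T.~Fuller, ``On the stabilization of matrices and the convergence of linear iterative processes,'' {\em Proc. Cambridge Philos. Soc.}, vol.~54, pp.~417-425, 1958.

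\bibitem{KT}
P.~P.~Khargonekar and A.~Tannenbaum, ``Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty,'' {\em IEEE Trans. Autom. Control}, vol.~30, no.~10, pp.~1005-1013, 1985.

\bibitem{Oustaloup}
A.~Oustaloup, F.~Levron, B.~Mathieu, and F.~M.~Nanot, ``Frequency-band complex noninteger differentiator: Characterization and synthesis,'' {\em IEEE Trans. Circuits Syst. I}, vol.~47, no.~1, pp.~25-39, 2000.

\end{thebibliography}

\appendix

\section{A Scalar Filter}

The filter below keeps the scalar loop gain close to a ray while its modulus passes through the critical range. Shaping a loop so that it omits prescribed values is the idea behind gain margin optimization \cite{KT}. Geometrically spaced poles are familiar from approximations of fractional integrators \cite{Oustaloup}.

\begin{lemma}\label{lem:filter}
Let $G$ be a square real rational strictly proper matrix whose only poles in $\crhp$ are simple poles at the points of $j\Omega$, with nonsingular residues $\Gamma_\omega$. If $0\in\Omega$, assume that $\Gamma_0$ has no negative real eigenvalue. Then there is a scalar $c\in\RH$ such that $c(j\omega)\neq0$ for $\omega\in\Omega$ and $\det(I+cG)\neq0$ on $\crhp\setminus j\Omega$. In particular, at each point of $j\Omega$ this determinant has a pole whose order is the size of $G$.
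\end{lemma}

\begin{pf}
Choose numbers $\zeta_\omega=\bar\zeta_{-\omega}$ of modulus one, with $\zeta_0=1$, such that no $\zeta_\omega\Gamma_\omega$ has a negative real eigenvalue. Choose a scalar $p\in\RH$ with $p(j\omega)=\zeta_\omega$. The finitely many $w$ at which some $I+w\zeta_\omega\Gamma_\omega$ is singular lie outside $[0,\infty)$. Taking $h>0$ small and then $\nu$ large, we can keep them outside the closed set
\[
\mathcal{R}=\{\re w\geq0,\ |\im w|\leq5h\}\cup\{\re w\geq h\nu/2\}.
\]
Since $\Gamma_\omega$ is nonsingular, $w(I+w\zeta_\omega\Gamma_\omega)^{-1}$ is bounded on $\mathcal{R}$.

Let $g(z)=2^{-\nu}+zf_\nu(z)$. Then $g\in\RH$, $g(0)\neq0$ and $g(\infty)=1$. By (\ref{stair}), $hg(z)/z\in\mathcal{R}$ for all nonzero $z\in\crhp$. Define
\[
c(s)=\epsilon h\,p(s)\prod_{\omega\in\Omega}g\Big(\frac{s-j\omega}{\epsilon}\Big).
\]
This function lies in $\RH$ because $\Omega=-\Omega$. Moreover, $\|c\|_\infty=O(\epsilon)$, and $c(j\omega)\neq0$ for small $\epsilon>0$.

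At points of $\crhp$ whose distance from $j\Omega$ is at least $\sqrt\epsilon$, we have $\|cG\|=O(\sqrt\epsilon)$. For $s\in\crhp$ with $0<|s-j\omega|\leq\sqrt\epsilon$, put $z=(s-j\omega)/\epsilon$ and $w=hg(z)/z\in\mathcal{R}$. The other factors in the product tend to one, so
\[
c(s)G(s)=w\big(\zeta_\omega\Gamma_\omega+E(s)\big),
\]
where $E(s)\to0$ uniformly as $\epsilon\to0$. Hence
\[
I+cG=(I+w\zeta_\omega\Gamma_\omega)\big(I+w(I+w\zeta_\omega\Gamma_\omega)^{-1}E\big).
\]
In both regions, $I+cG$ is nonsingular once $\epsilon$ is small enough. \hfill\qed
\end{pf}

\end{document}
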